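\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dmem}{D_{\mathrm{mem}}}
\newcommand{\Dmsg}{D_{\mathrm{msg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\capa}{cap}

\title{Comparison Capacity: Near-Tight Bounds for Uniformity Testing\\ on Aggregation Trees, and Tight Bounds for\\ Memory-Constrained Players}
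\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformity tester draws samples from a distribution over $[n]$ and decides whether it is uniform or $\eps$-far from uniform. Meir (ITCS 2021) built testers for several constrained models by fitting a \emph{comparison graph} with about $n/\eps^4$ edges into each of them. We determine how far such testers can be improved by arbitrary protocols. Throughout, $\eps\le 1/6$ and shared randomness is allowed.

We first consider any tree that has $N$ samples at its leaves and passes messages of prescribed lengths towards the root. A flow computation assigns to the tree a number, its \emph{comparison capacity}. Up to polylogarithmic factors, uniformity can be tested on the tree if and only if this number is at least $n/\eps^4$. The ``if'' direction assumes that every message may have $C\log^2(nN)$ bits.

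We then consider the model introduced by Meir, in which $k$ players each stream $q$ samples through $m$ bits of memory and send $\ell$ bits to a referee. For all $k$ and $\ell$, and all $m\ge C\log(nq)$, we characterize when testing is possible, up to constant factors. Meir conjectured that the collision-based tester is optimal in this model in terms of $n$, $k$ and $m$. For $k\le n$ and messages as long as that tester's, we show that this is true when $km=n^{\Omega(1)}$, and that in general a factor $\log n$ has to be replaced by $\log(km)$.

Both lower bounds follow from one structural theorem, which bounds the curvature of the rejection probability by a sum over the places where two messages meet.
\end{abstract}

\section{Introduction}

Uniformity testing is the basic problem of distribution testing. A single unconstrained processor needs $\Theta(\sqrt n/\eps^2)$ samples to solve it~\cite{Pan08}, and can attain this bound by counting the pairs of samples that collide~\cite{GR00,DGPP16}. In a network of small devices, most pairs of samples never meet. Each device keeps a short summary of its data, and the summaries are merged and shortened again on their way to the place where a decision is made.

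\paragraph{Comparison graphs.}
Meir~\cite{Mei21} proposed a general method for such settings. The samples are the vertices of a graph, the edges are pairs that the model is able to compare, and the tester counts collisions along the edges. It succeeds if there are $\Omega(n/\eps^4)$ edges and not too many $2$-paths. The method gives testers for the streaming model, for the simultaneous model, and for a new model that combines the two. In the combined model, with $k$ players and $m$ bits of memory per player, it uses
\begin{equation}\label{eq:meir}
O\left(\max\left\{\frac{\sqrt n}{\sqrt k\,\eps^2},\ \frac{n\log n}{km\eps^4}\right\}\right)
\end{equation}
samples per player, and messages of $4\log(1/\eps)+O(1)$ bits.

\paragraph{Can other testers do better?}
The matching lower bounds in~\cite{Mei21} apply only to collision-based testers, and rest on a conjecture about their number of edges. For arbitrary testers, Meir conjectured that~\eqref{eq:meir} is optimal in $n,k,m$, up to a factor $\mathrm{poly}(\eps)$~\cite[Section~5.3]{Mei21}. The difficulty is that an arbitrary tester has no graph. Its messages need not describe any sample, so there are no edges to count.

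\paragraph{Counting comparisons without a graph.}
We show what to count instead. When two messages with Fisher information matrices $J_a$ and $J_b$ meet, we charge them essentially $n\tr(J_aJ_b)$ comparisons. If the messages are lists of samples, this is the number of pairs between the two lists, up to a constant. Our structural theorem says that \emph{every} tester is charged $\Omega(n/\eps^4)$ in total.

\subsection{Examples of aggregation trees}

An aggregation tree has one sample at each leaf. Every node sends its parent one message, whose length is at most the \emph{width} of the node.

\paragraph{Unbounded widths.} This is the centralized model.

\paragraph{A path with a leaf attached to each node.} If the path has width $m$, this is the one-pass streaming model with $m$ bits of memory.

\paragraph{Several paths joined at the top.} This is Meir's combined model. Wide paths give the simultaneous model, and paths of different lengths give its asymmetric-cost variant.

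\paragraph{Deeper trees.} These describe sensors that report through several layers of relays, where each link may have its own bandwidth.

\subsection{Models and Results}

All results assume $\eps\le1/6$. Protocols may use shared randomness unless we say otherwise.

\paragraph{Arbitrary trees.}
We associate with a tree $\cT$ a family of $n$ comparison graphs, and let $K(\cT)$ be their average number of edges. Theorem~\ref{thm:tree} shows that a tester on $\cT$ can exist only if $K(\cT)=\Omega(n/(\eps^4\log^6n))$. Conversely, suppose that the tree has $N$ leaves and all widths are at least $C\log^2(nN)$. Then a tester exists as soon as $K(\cT)\ge Cn\log^4(nN)/\eps^4$. This tester counts collisions on a comparison graph after filtering the samples at random. Thus, on all these trees, no method improves on filtered comparison graphs by more than polylogarithmic factors.

\paragraph{Memory-constrained players.}
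For Meir's combined model we remove the logarithmic gap. Theorem~\ref{thm:sim} gives a condition on $n,\eps,k,q,m,\ell$ that is necessary and, for $m\ge C\log(nq)$, sufficient up to a constant factor. For instance, let $k\le\eps^4n$ and $m\ge C\eps^{-4}\log n$. Then for every message length from one bit to $4\log(1/\eps)+O(1)$ bits, the optimal number of samples per player is
\[
\Theta\left(\max\left\{\frac{\sqrt n}{\sqrt k\,\eps^2},\ \frac{n\log(km\eps^4)}{km\eps^4}\right\}\right).
\]
In this range,~\eqref{eq:meir} is optimal up to a constant when $km\eps^4=n^{\Omega(1)}$. For smaller $km\eps^4$ the improvement can be as large as $\log n/\log\log n$.

\subsection{Related Work}

For a single stream, Diakonikolas, Gouleakis, Kane and Rao~\cite{DGKR19} proved a lower bound of $\Omega(n/(m\eps^2))$ samples, and of $\Omega(n\log n/(m\eps^4))$ for polynomially large $m$. Canonne and Yang~\cite{CY24} gave upper bounds for a wider range of parameters, and Li and Lyu~\cite{LL25} extended the first lower bound to several passes, up to logarithms.

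In the simultaneous model without a memory bound, tight results are known for one sample per player~\cite{ACT20a,ACT20b}, for one bit per player~\cite{FMO18,MMO19}, and when the number of samples per player is much larger than the domain~\cite{Vuu24}.

We know of no published lower bound for arbitrary testers that treats both constraints together, or general trees. Combining the results above leaves a polynomial gap, since a stream that simulates $k$ players must also store their messages. For example, take constant $\eps$ and $\ell$, with $k=\sqrt n$ and $m=\log^2n$. The bound of~\cite{MMO19} is $\Omega(n^{1/4})$, whereas we show that the answer is $\Theta(\sqrt n/\log n)$.

Several ingredients come from earlier work. The hard distributions are Paninski's~\cite{Pan08}. Barnes, Han and \"Ozg\"ur~\cite{BHO20} bounded the Fisher information of a quantized sample, and a related quantity, the norm of a posterior mean, drives the streaming bound of~\cite{DGKR19}. Estimation with several samples per player was studied in~\cite{ACLST21}. The role of the Frobenius norm, and the choice of a least informative subspace against private coins, come from~\cite{ACT20a}. Second-order scores go back to Bhattacharyya~\cite{Bha46}. Our treatment of long streams is inspired by the work of Braverman, Garg and Woodruff on the coin problem~\cite{BGW20}. Hashing and restriction to random subsets of the domain are used in~\cite{ACT20b,DGKR19,CY24}.

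\section{Preliminaries}

Let $n\ge2$ and $0<\eps\le1/6$. A \emph{tester} accepts the uniform distribution $U_n$, and rejects every $P$ with $\|P-U_n\|_1\ge\eps$, each with probability at least $3/4$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. The function $\log$ has base $2$, and mutual information is measured in nats. We write $|x|$ for the Euclidean norm, and $\ev_r(J)$ for the $r$-th largest eigenvalue of $J$.

Let $d=\lfloor n/2\rfloor\ge n/3$. For $\theta\in[-\frac12,\frac12]^d$ and $i\in[d]$, put
\[
P_\theta(2i-1)=\frac{1+\theta_i}{n},\qquad P_\theta(2i)=\frac{1-\theta_i}{n},
\]
and put $P_\theta(n)=1/n$ if $n$ is odd. The \emph{score} of a sample $X\sim P_\theta$ is $\psi(X)=\nabla_\theta\ln P_\theta(X)$. It has mean zero. Its coordinate $i$ is nonzero only when $X\in\{2i-1,2i\}$, and
\[
|\psi_i|\le2,\qquad \EE\psi_i^2=\frac{2}{n(1-\theta_i^2)}\le\frac3n .
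\]
For a set $U$ of samples, $\Psi_U$ denotes the sum of their scores.

\begin{definition}[Fisher matrix]
Let $M$ be a randomized function of the samples in $U$, with law $\pi_\theta$. Its \emph{score} is $\nabla_\theta\ln\pi_\theta(M)=\EE[\Psi_U\mid M]$. Its \emph{Fisher matrix} $J(M)$ at $\theta$ is the covariance matrix of this score.
\end{definition}

\subsection{Models of Computation}

\paragraph{Aggregation trees.}
An aggregation tree $\cT$ is a rooted full binary tree with $N$ leaves, in which every node $v$ has a width $b_v\in\{1,2,\dots\}\cup\{\infty\}$. Each leaf holds an independent sample. Node $v$ produces a message $M_v$ from a finite set of size at most $2^{b_v}$. The message is a randomized function of the sample if $v$ is a leaf, and of the children's messages otherwise. The root's message is the answer. Nodes know the tree, have unlimited computing power, and may read a shared random string $\omega$ at no cost.

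A \emph{merge} is an unordered pair of siblings. Nodes of higher degree can be simulated using nodes of infinite width.

\paragraph{The simultaneous model with memory constraints.}
Each of $k$ players reads $q$ samples $X_1,\dots,X_q$. A player's state $M_t$ has $m$ bits and is a randomized function of $t$, $M_{t-1}$, $X_t$ and $\omega$. The last state is the player's message, and is further limited to $\ell\ge1$ bits. A referee decides from the $k$ messages and $\omega$. This is an aggregation tree in which the referee concatenates the messages one at a time.

\section{Results}\label{sec:results}

Our lower bounds use the following two statements, which are proved in Section~\ref{sec:proof}.

\begin{theorem}[Structural theorem]\label{thm:structural}
For every tester on an aggregation tree there are a point $\theta\in[-\frac12,\frac12]^d$ and a set $W\subseteq[d]$ with $|W|\ge d/2$ such that the following holds. If $\Pi$ is the orthogonal projection onto a subspace of $\RR^W$ of dimension at least $d/4$, then
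\[
\EE_\omega\sum_{\text{merges }\{a,b\}}\tr(\Pi J_a\Pi J_b)\ \ge\ \frac1{72^2\eps^4},
\]
where $J_v$ is the Fisher matrix of $M_v$ at $\theta$, for fixed $\omega$.
\end{theorem}

By von Neumann's trace inequality, each term satisfies
\begin{equation}\label{eq:vn}
\tr(\Pi J_a\Pi J_b)\le\sum_r\ev_r(J_a)\ev_r(J_b)\le\min\big\{\|J_a\|_F\|J_b\|_F,\ \tr(J_a)\ev_1(J_b)\big\}.
\end{equation}

\begin{lemma}\label{lem:fisher}
Fix $\theta$. Let $\Psi$ be the sum of the scores of $q$ samples, and let $\lambda=q/n$. Let $M$ be any random variable with at most $2^b$ values, where $b\ge1$, and let $J$ be the covariance matrix of $\EE[\Psi\mid M]$. Then:
\begin{enumerate}
\item $\ev_1(J)\le3\lambda$, and $J$ has rank at most $2^b$.
\item $\tr J\lesssim b(\lambda+\log n)$.
\item $\|J\|_F^2\lesssim b\lambda(1+\lambda)/\log(2+1/\lambda)$.
\item If $M_1,\dots,M_q$ are the states of a player with $m$ bits of memory, then for every $t\le q$,
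\[
\tr J(M_t)\lesssim\frac{m(1+\lambda)}{\log(2+\lambda+1/\lambda)} .
\]
\end{enumerate}
\end{lemma}

\subsection{Arbitrary Trees}

Suppose that a tester watches only $r$ of the $n$ values, and ignore logarithmic factors. A node of width $b\ge r$ can forward the histogram of any number of samples. A narrower node can forward about $bn/r$ samples, since only about $b$ of them have a watched value. This suggests the following definition.

\begin{definition}[Comparison capacity]\label{def:cap}
For $r\in[n]$, let $\capa_r(v)=\infty$ if $b_v\ge r$, and $\capa_r(v)=\lceil b_vn/r\rceil$ otherwise. Let $F_r(v)=1$ for a leaf, and
\[
F_r(v)=\min\{\capa_r(v),\ F_r(a)+F_r(b)\}
\]
for a node with children $a,b$. Put
\[
E_r=\sum_{\text{merges }\{a,b\}}F_r(a)F_r(b),\qquad K(\cT)=\frac1n\sum_{r=1}^nE_r .
\]
\end{definition}

The flow $F_r(v)$ is nonincreasing in $r$. To see $E_r$ as a number of edges, let each leaf keep its sample. An internal node $v$ compares all pairs in $A_a\times A_b$, where $A_a$ and $A_b$ are the sets kept by its children. It then keeps a set $A_v\subseteq A_a\cup A_b$ of size $F_r(v)$. The resulting comparison graph $G_r$ has exactly $E_r$ edges, and each set $A_a\cup A_b$ is a clique in it.

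\begin{theorem}\label{thm:tree}
There are absolute constants $c,C>0$ such that the following holds for every aggregation tree $\cT$ with $N$ leaves.
\begin{enumerate}
\item If $\cT$ admits a tester, then $K(\cT)\ge c\,n/(\eps^4\log^6n)$.
\item If all widths are at least $C\log^2(nN)$ and $K(\cT)\ge Cn\log^4(nN)/\eps^4$, then $\cT$ admits a tester.
\end{enumerate}
\end{theorem}

The second item is proved in Section~\ref{sec:treeupper}. For the first, we show that the flows bound the spectra of the Fisher matrices. Write $g_v(r)=\sum_{s\le r}F_s(v)$.

\begin{claim}\label{claim:spectrum}
For all $\theta$ and $\omega$, every node $v$ and every $r\le d$,
\[
\sum_{s\le r}\ev_s(J_v)\lesssim\frac{\log^3n}{n}\,g_v(r).
\]
\end{claim}

\begin{proof}
Call a node $x$ \emph{$s$-full} if $F_s(x)=\capa_s(x)$. Such a node has $b_x<s$ and $b_xn\le sF_s(x)$. For a node $y$, let $\cC(y,s)$ be the set of topmost $s$-full nodes in the subtree of $y$. Let $U(y,s)$ be the set of leaves of that subtree that lie under none of them. No flow is lost above $\cC(y,s)$, so
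$F_s(y)=|U(y,s)|+\sum_{x\in\cC(y,s)}F_s(x)$. Therefore
\begin{equation}\label{eq:cut}
s|U(y,s)|+n\sum_{x\in\cC(y,s)}b_x\ \le\ sF_s(y)\ \le\ g_y(s).
\end{equation}
Moreover, every node $z$ on the path from $x\in\cC(y,s)$ to $y$ has $\capa_s(z)\ge F_s(x)=\capa_s(x)$, with strict inequality if $z\ne x$. Hence $b_z\ge b_x$.

We now cut the subtree of $v$ repeatedly. Let $U_0=U(v,r)$ and $\cC_1=\cC(v,r)$. For $x\in\cC_j$, let $r_x=\lceil b_x/2\rceil$ and $U_x=U(x,r_x)$. Let $\cC_{j+1}=\bigcup_{x\in\cC_j}\cC(x,r_x)$. Widths at least halve from one generation to the next, so there are $O(\log n)$ generations. The nodes of one generation have disjoint subtrees. The set $U_0$ and the sets $U_x$ partition the leaves under $v$.

By induction on $j$, all nodes on the path from $x\in\cC_j$ to $v$ have width at least $b_x$. They therefore have infinite capacity at every level $s\le r_x$, and so
$F_s(v)\ge\sum_{x\in\cC_j:\,r_x\ge s}F_s(x)$. Summing over $s\le r$ gives $\sum_{x\in\cC_j}g_x(r_x)\le g_v(r)$. Apply~\eqref{eq:cut} to $(v,r)$ and to all pairs $(x,r_x)$. For every $j$ we obtain
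\begin{equation}\label{eq:gen}
r|U_0|\le g_v(r),\qquad\sum_{x\in\cC_j}b_x|U_x|\le2g_v(r),\qquad n\sum_{x\in\cC_j}b_x\le g_v(r).
\end{equation}

Let $u_x=\EE[\Psi_{U_x}\mid M_x]$. Given $M_x$, the message $M_v$ is independent of the samples under $x$. So the score of $M_v$ is
\[
u=\EE[\Psi_{U_0}\mid M_v]+\sum_j\EE\Big[\sum_{x\in\cC_j}u_x\ \Big|\ M_v\Big].
\]
Within one generation the vectors $u_x$ are independent and centered. Lemma~\ref{lem:fisher}(2) and~\eqref{eq:gen} give
\[
\EE\Big|\sum_{x\in\cC_j}u_x\Big|^2\lesssim\sum_{x\in\cC_j}b_x\Big(\frac{|U_x|}{n}+\log n\Big)\lesssim\frac{g_v(r)\log n}{n}.
\]
Let $Q$ be any orthogonal projection of rank $r$. Then $\EE|Q\Psi_{U_0}|^2\le3r|U_0|/n\le3g_v(r)/n$. Jensen's inequality and the triangle inequality in $L^2$ now give $\tr(QJ_v)=\EE|Qu|^2\lesssim g_v(r)\log^3n/n$. Maximizing over $Q$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(1)]
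Eigenvalues and flows are both nonnegative and nonincreasing in $r$. So Claim~\ref{claim:spectrum} and two summations by parts give
\[
\sum_r\ev_r(J_a)\ev_r(J_b)\lesssim\frac{\log^6n}{n^2}\sum_{r\le n}F_r(a)F_r(b).
\]
Sum over the merges. Theorem~\ref{thm:structural} and~\eqref{eq:vn} then yield $\eps^{-4}\lesssim K(\cT)\log^6n/n$.
\end{proof}

For example, when all widths are equal, the shape of the tree hardly matters.

\begin{corollary}
Suppose that $N\ge2$ and all widths equal $b\le n$. Then $K(\cT)$ is within a factor $O(\log n)$ of $N\min\{N,b\}+N^2b/n$.
\end{corollary}

\begin{proof}
Let $z$ be the common capacity at level $r$. Every leaf has degree at least $\max\{1,\min\{N,z\}-1\}$ in $G_r$. In the other direction, suppose $z$ is finite. At most $N/z$ merges have $z$ or more leaves on both sides, and each contributes $z^2$ edges. Charge the edges of any other merge to their endpoints on a side with fewer than $z$ leaves. Each leaf is charged at most $2z$ in total. Thus $E_r\asymp N\min\{N,z\}$, and averaging over $r$ gives the result.
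\end{proof}

\subsection{Simultaneous Model with Memory Constraints}

Let $\lambda=q/n$, and define
\[
\Dmem=\min\left\{n,\ \frac{m(1+1/\lambda)}{\log(2+\lambda+1/\lambda)}\right\},\qquad
\Dmsg=\min\left\{\Dmem,\ 2^\ell,\ \frac{\ell(1+1/\lambda)}{\log(2+1/\lambda)}\right\}.
\]
These are the numbers of values that a player can watch, and can report on. The next theorem says that a pair of samples is worth $\Dmem/n$ comparisons if one player holds both, and $\Dmsg/n$ comparisons otherwise.

\begin{theorem}\label{thm:sim}
Let
\[
K=kq(q-1)\frac{\Dmem}{n}+k^2q^2\frac{\Dmsg}{n}.
\]
There are absolute constants $c,C>0$ such that the following holds in the simultaneous model with memory constraints.
\begin{enumerate}
\item If a tester exists, then $K\ge cn/\eps^4$.
\item If $m\ge C\log(nq)$ and $K\ge Cn/\eps^4$, then a tester exists.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of item 1]
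Fix $\theta$ and $\omega$. Items 1 and 4 of Lemma~\ref{lem:fisher} show that every state has $\tr J(M_t)\lesssim\lambda\Dmem$. There are $k(q-1)$ merges of a state with a new sample. By~\eqref{eq:vn}, each contributes $O(\lambda\Dmem/n)$ to the sum in Theorem~\ref{thm:structural}.

Let $J_1,\dots,J_k$ be the Fisher matrices of the messages. We have $\|J_i\|_F^2\le3\lambda\tr J_i\lesssim\lambda^2\Dmem$. Together with items 1 and 3 of the lemma, this gives $\|J_i\|_F^2\lesssim\lambda^2\Dmsg$. Fisher matrices of independent messages add, so the referee's merges contribute
\[
\sum_{i<j}\tr(\Pi J_i\Pi J_j)\lesssim k^2\lambda^2\Dmsg .
\]
Theorem~\ref{thm:structural} now gives $\eps^{-4}\lesssim K/n$.
\end{proof}

Item 2 is proved in Section~\ref{sec:simupper}. We can now settle Meir's conjecture on this model.

\begin{corollary}\label{cor:meir}
Suppose that $2^\ell=O(\eps^{-4})$. Put $A=km\eps^4$ and
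\[
q^*=\max\left\{\frac{\sqrt n}{\sqrt k\,\eps^2},\ \frac{n\log(2+A)}{A}\right\}.
\]
\begin{enumerate}
\item If $k\le n$ and $m\ge\log n$, every tester has $q\gtrsim\max\{\sqrt{n/k},\ n\log(2+km)/(km)\}$.
\item If $k\le\eps^4n$ and $m\ge C\eps^{-4}\log n$ for a large enough constant $C$, the optimal number of samples per player is $\Theta(q^*)$. It is attained with one-bit messages.
\end{enumerate}
\end{corollary}

\begin{proof}
For any tester, one of the two terms of $K$ is $\Omega(n/\eps^4)$. If it is the second, then $\Dmsg\le2^\ell$ gives $q\gtrsim n/k$. If it is the first, then $\Dmem\le n$ gives $q\gtrsim\sqrt{n/k}/\eps^2$. In this case, either $q\ge n$, or $x=n/q>1$ satisfies $x\log(2+x)\lesssim A$. The latter implies $q\gtrsim n\log(2+A)/A$. In all cases, $q\gtrsim\min\{n/k,q^*\}$.

Under the assumptions of item 1, both $n/k$ and $q^*$ are at least a constant times the stated bound. Here we use that $\log(2+x)/x$ is decreasing and that $\log(2+km)\lesssim m$. Under the assumptions of item 2, we have $q^*\lesssim n/k$. This proves both lower bounds.

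For the upper bound, take $q=\lceil C'q^*\rceil$ with $C'$ a large constant. Then $1/\lambda\le A$, and the first term of $K$ is at least a constant times
\[
\min\left\{kq^2,\ \frac{n}{\eps^4}\cdot\frac{A\lambda}{\log(2+1/\lambda)}\right\}\ \ge\ \frac{C'n}{\eps^4}.
\]
This term does not depend on $\ell$. Also $q=O(n/\eps^2)$, so the memory assumption of Theorem~\ref{thm:sim}(2) holds.
\end{proof}

\begin{remark}[Private coins]
Meir's tester uses no shared randomness. For such testers, Theorem~\ref{thm:sim}(1) also holds with $4^\ell/n$ in place of $\Dmsg$. Indeed, $J=\sum_iJ_i$ has trace at most $3\lambda k2^\ell$. Restrict $J$ to the coordinates in $W$, and let $\Pi$ project onto the eigenvectors of the $\lceil|W|/2\rceil$ smallest eigenvalues. Then
\[
\sum_{i<j}\tr(\Pi J_i\Pi J_j)\le\|\Pi J\Pi\|_F^2\le\frac{2(\tr J)^2}{|W|}\lesssim\frac{k^2\lambda^24^\ell}{n}.
\]
If $2^\ell\le\eps^2\sqrt n$, the modified second term of $K$ is large enough only when $q\gtrsim n/(k\eps^4)$. The proof of Corollary~\ref{cor:meir} then gives $q\gtrsim q^*$ for all $k\le n/\eps^4$ and $m\ge\log n$ with $A\ge1$.
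\end{remark}

\section{Proof of the Structural Theorem}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:structural}}

Let $f(\theta)$ be the probability that the tester rejects $P_\theta$. This is a polynomial of degree at most $N$. We first find a point where $f$ is strongly convex in many directions, using the penalty argument familiar from proofs of the maximum principle.

\begin{lemma}\label{lem:convex}
Let $\delta=3\eps$. There are $\theta\in[-\delta,\delta]^d$ and $W\subseteq[d]$ with $|W|\ge d/2$ such that the $W\times W$ block of $\nabla^2f(\theta)$ has all its eigenvalues at least $1/(2d\delta^2)$.
\end{lemma}

\begin{proof}
Let $\theta$ minimize $f(\theta)-|\theta|^2/(4d\delta^2)$ over $[-\delta,\delta]^d$. This function is at most $1/4$ at the origin. It is at least $3/4-1/4$ wherever $P_\theta$ is $\eps$-far from uniform. So the minimizer is not $\eps$-far.

Let $W=\{i:|\theta_i|<\delta\}$. If $|W|<d/2$, then $\|P_\theta-U_n\|_1=2\|\theta\|_1/n\ge d\delta/n\ge\eps$, a contradiction. The minimizer is interior in the coordinates of $W$, and the second-order condition for a minimum gives the lemma.
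\end{proof}

Fix this $\theta$ and a projection $\Pi$ as in the theorem. Write $\mathcal Lg=\tr(\Pi\nabla^2g(\theta))$. By Lemma~\ref{lem:convex},
\begin{equation}\label{eq:curv}
\mathcal Lf\ge\frac{d/4}{2d\delta^2}=\frac1{72\eps^2}.
\end{equation}
Next we show that such curvature can be created only at merges.

\begin{lemma}\label{lem:merge}
Let $f_\omega$ be the rejection probability for a fixed $\omega$. Then
\[
(\mathcal Lf_\omega)^2\le\sum_{\text{merges }\{a,b\}}\tr(\Pi J_a\Pi J_b).
\]
\end{lemma}

\begin{proof}
For a message $M$, let $\pi_y$ be the probability that $M=y$, as a function of the parameter. This function is either identically zero or positive on $[-\frac12,\frac12]^d$, and we discard the values $y$ of the first kind. At $\theta$, put
\[
u(M)=\frac{\nabla\pi_M}{\pi_M},\qquad h(M)=\frac{\mathcal L\pi_M}{\pi_M}.
\]
Since $\sum_y\pi_y=1$, both have mean zero. At a leaf each $\pi_y$ is affine, so $h=0$.

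Let $v$ have children $a,b$. Their messages are independent, so the product rule gives
\[
h(M_a,M_b)=h(M_a)+h(M_b)+2\ip{u(M_a)}{\Pi u(M_b)}.
\]
The three terms are pairwise orthogonal, by independence and because $u$ and $h$ are centered. The last term has second moment $4\tr(\Pi J_a\Pi J_b)$.

The rule that produces $M_v$ from $(M_a,M_b)$ does not depend on the parameter. Hence $h(M_v)=\EE[h(M_a,M_b)\mid M_v]$, and
\[
\EE h(M_v)^2\le\EE h(M_a)^2+\EE h(M_b)^2+4\tr(\Pi J_a\Pi J_b).
\]
By induction, $\EE h^2$ at the root is at most four times the sum in the lemma. If $f_\omega$ is constant there is nothing to prove. Otherwise, at the root,
$\EE h^2=(\mathcal Lf_\omega)^2/(f_\omega(1-f_\omega))\ge4(\mathcal Lf_\omega)^2$.
\end{proof}

We have $f=\EE_\omega f_\omega$, so $(\mathcal Lf)^2\le\EE_\omega(\mathcal Lf_\omega)^2$. Theorem~\ref{thm:structural} follows from~\eqref{eq:curv} and Lemma~\ref{lem:merge}.

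\subsection{Proof of Lemma~\ref{lem:fisher}}

Let $u=\EE[\Psi\mid M]$. Item 1 holds because $J\preceq\EE\Psi\Psi^{\mathsf T}\preceq3\lambda I$ and $u$ takes at most $2^b$ values.

For the other items, let $\zeta(z)=e^{2|z|}-1-2|z|$. Each pair of values has probability $2/n$, and $\psi$ is centered with $|\psi_i|\le2$. So $\EE e^{\ip a\psi}\le1+\frac2n\sum_i\zeta(a_i)$ for all $a\in\RR^d$, and hence
\begin{equation}\label{eq:mgf}
\ln\EE e^{\ip a\Psi}\le2\lambda\sum_i\zeta(a_i).
\end{equation}
Let $\mathcal I\le b$ be the mutual information between $M$ and the samples. Apply the Donsker--Varadhan inequality $\EE_Qg\le\mathrm{KL}(Q\|P)+\ln\EE_Pe^g$ to the posterior of the samples given $M$. For every vector $a$ that is a function of $M$, we get
\begin{equation}\label{eq:dv}
\EE\ip au\le\mathcal I+2\lambda\sum_i\EE\zeta(a_i).
\end{equation}

The coordinates of $\Psi$ have Poisson tails, so~\eqref{eq:dv} does not bound $|u|^2$ directly. It does bound the Huber function
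\[
H_\tau(z)=z^2-(|z|-\tau)_+^2,\qquad\tau>0 .
\]
This function is convex, and lies between $\min\{z^2,\tau|z|\}$ and twice that value. Its derivative is $2$-Lipschitz and bounded by $2\tau$, so
\begin{equation}\label{eq:breg}
H_\tau(z+y)\le H_\tau(z)+H_\tau'(z)y+4H_\tau(y).
\end{equation}
For a random vector $B$, put $[B]_\tau=(\EE\sum_iH_\tau(B_i))^{1/2}$. By convexity, conditional expectations do not increase $[\cdot]_\tau$. The function $\sqrt{H_\tau}$ is increasing and concave on $[0,\infty)$, hence subadditive. So by Minkowski's inequality, $[\cdot]_\tau$ satisfies the triangle inequality.

\begin{claim}\label{claim:huber}
$[u]_\tau^2\le8\tau\mathcal I/\ln(1+\tau/(4\lambda))$. In particular, $[u]_\tau^2\lesssim\max\{\lambda,\tau\}\,\mathcal I$.
\end{claim}

\begin{proof}
With $x=|z|/(4\lambda)$, we have
\[
\sup_a\,\big(az-2\lambda\zeta(a)\big)=2\lambda\big((1+x)\ln(1+x)-x\big)\ge\frac{|z|}4\ln(1+x).
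\]
By concavity, $\ln(1+x)\ge\min\{1,|z|/\tau\}\ln(1+\tau/(4\lambda))$. So the supremum is at least $H_\tau(z)\ln(1+\tau/(4\lambda))/(8\tau)$. Now choose each $a_i$ in~\eqref{eq:dv} to be the maximizer for $z=u_i$.
\end{proof}

\paragraph{Proof of item 2.}
Take $\tau=9\lambda+\ln n$. Jensen's inequality and~\eqref{eq:mgf} give
\[
\EE(|u_i|-\tau)_+^2\le\EE(|\Psi_i|-\tau)_+^2\le\EE e^{|\Psi_i|-\tau}\le2e^{9\lambda-\tau}=\frac2n.
\]
So $\tr J\le[u]_\tau^2+1\lesssim b\tau$, by Claim~\ref{claim:huber}.

\paragraph{Proof of item 3.}
Let $y=c\ln(2+1/\lambda)/(1+\lambda)$ for a small constant $c\le1/24$, and let $\eta=y/\lambda$. Since $e^{12y}\le\sqrt{2+1/\lambda}$, both $\lambda ye^{12y}$ and $\lambda y^2e^{12y}$ are $O(c)$, uniformly in $\lambda$.

We use~\eqref{eq:dv} with $a=\eta Ju$, for which the left side is $\eta\|J\|_F^2$. Let $J_{i\cdot}$ be row $i$ of $J$, so that $|J_{i\cdot}|\le3\lambda$. From $\zeta(z)\le2(\cosh2z-1)$, Jensen's inequality and~\eqref{eq:mgf},
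\[
\EE\zeta(a_i)\le2\big(\EE\cosh\ip{2\eta J_{i\cdot}}{\Psi}-1\big)\le2(e^{z_i}-1),\qquad\text{where } z_i=2\lambda\sum_j\zeta(2\eta J_{ij}).
\]
From $\zeta(z)\le2z^2e^{2|z|}$ we get
\[
z_i\le16\lambda\eta^2e^{12y}|J_{i\cdot}|^2\le144\lambda y^2e^{12y}\le1 .
\]
Thus $\EE\zeta(a_i)\le4z_i$, and~\eqref{eq:dv} becomes
\[
\eta\|J\|_F^2\le b+128\lambda ye^{12y}\cdot\eta\|J\|_F^2 .
\]
For small $c$ this gives $\|J\|_F^2\le2b/\eta$, as required.

\paragraph{Proof of item 4.}
Let $u(t)$ be the score of $M_t$, with $u(0)=0$. Let $\tau=\max\{1,\sqrt\lambda\}$, and put $V(t)=[u(t)]_\tau^2$ and $V^*=\max_{t\le q}V(t)$. For $s<t$, the Markov property of the states gives
\begin{equation}\label{eq:markov}
u(t)=\EE\big[u(s)+\Psi_{(s,t]}\mid M_t\big],
\end{equation}
where $\Psi_{(s,t]}$ is the sum of the scores of $X_{s+1},\dots,X_t$.

\smallskip\noindent\emph{Step 1: the trace is $O(V^*)$.}
The point is that a coordinate of the score can become very large only after it has been large. Let $\phi(z)=(|z|-\tau-2)_+^2$ and $\Phi(t)=\EE\sum_i\phi(u_i(t))$. If $|z|\le\tau$, then $\phi(z+\psi_i)=0$. For every $z$ we have $\EE\phi(z+\psi_i)\le\phi(z)+3/n$, since $\phi'$ is $2$-Lipschitz. So~\eqref{eq:markov} and the convexity of $\phi$ give
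\[
\Phi(t+1)\le\Phi(t)+\frac3n\,\EE\big|\{i:|u_i(t)|>\tau\}\big|\le\Phi(t)+\frac{3V^*}{n\tau^2}.
\]
Hence $\Phi(t)\le3\lambda V^*/\tau^2\le3V^*$. Since $z^2\le6H_\tau(z)+4\phi(z)$, we obtain $\tr J(M_t)\le18V^*$.

If $\lambda\le16$, Claim~\ref{claim:huber} gives $V^*\lesssim m/\log(2+1/\lambda)$, and we are done.

\smallskip\noindent\emph{Step 2: if $\lambda>16$, then $V^*\lesssim\lambda m/\log\lambda$.}
Here the point is that the $m$ bits are shared among $\Theta(\log\lambda)$ time scales. Let $n_0=\lceil\tau n\rceil$ and $p=\lfloor\frac14\log\lambda\rfloor$. Fix $t\ge2^pn_0$. Put $t_0=t$, and $t_j=t-2^jn_0$ for $1\le j\le p$.

Let $\cF_s$ consist of all samples and states up to time $s$. Let $c_j$ be the mutual information between $M_t$ and the samples in $(t_j,t_{j-1}]$, given $\cF_{t_j}$. By the chain rule, $\sum_jc_j\le m$.

The interval $(t_j,t_{j-1}]$ has between $\tau n$ and $2^jn_0$ samples, and they are independent of $\cF_{t_j}$. We may therefore apply Claim~\ref{claim:huber} conditionally on $\cF_{t_j}$. It shows that
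\[
B_j=\EE[\Psi_{(t_j,t_{j-1}]}\mid\cF_{t_j},M_t]\qquad\text{satisfies}\qquad[B_j]_\tau^2\lesssim\frac{2^jn_0}{n}\,c_j .
\]

For $1\le i\le p$, let $s=t_i$ and
\[
B=\EE[\Psi_{(s,t]}\mid M_s,M_t]=\sum_{j\le i}\EE[B_j\mid M_s,M_t].
\]
The triangle and Cauchy--Schwarz inequalities give
\[
[B]_\tau^2\lesssim\frac{n_0}{n}\Big(\sum_{j\le i}2^{j/2}\sqrt{c_j}\Big)^2\lesssim\frac{t-s}{n}\sum_{j\le i}2^{(j-i)/2}c_j .
\]
Over all $i\le p$, the sums on the right add up to at most $4m$. Choose an $i$ for which the sum is at most $4m/p$. By~\eqref{eq:markov}, $u(t)=\EE[u(s)+B\mid M_t]$, and we also have $\EE[B\mid M_s]=0$. So~\eqref{eq:breg} gives
\[
V(t)\le V(s)+4[B]_\tau^2\le V(s)+O\Big(\frac{t-s}{n}\cdot\frac mp\Big).
\]
Repeat this from $s$, until the time drops below $2^pn_0\le2\lambda^{3/4}n$. At that time $V\lesssim\lambda^{3/4}m$, by Claim~\ref{claim:huber}. Altogether, $V^*\lesssim\lambda m/p+\lambda^{3/4}m\lesssim\lambda m/\log\lambda$. \qed

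\section{Tightness of the Method}

We now construct testers that match the lower bounds.

\subsection{Basic Filter Properties}

Fix $D\in[n]$. A \emph{filter} turns each sample $X$ into a \emph{token}, as follows. First form a pair $(i,s)$. With probability $1/2$ it is $(X,+1)$, and otherwise it is $(X',-1)$ for a fresh uniform $X'\in[n]$. There are two kinds of filters, both drawn using shared randomness.
\begin{itemize}
\item A \emph{subset filter} is given by a uniform set $S\subseteq[n]$ of size $D$. The token is $se_i\in\RR^S$ if $i\in S$, and $0$ otherwise. Its \emph{dimension} is $D'=D$, and its \emph{rate} is $\rho=1/n$.
\item A \emph{sign filter} is given by a uniform $\xi\in\{\pm1\}^n$. The token is $s\xi_i\in\RR$. Here $D'=1$ and $\rho=1$.
\end{itemize}
Let $\Delta\in\RR^{D'}$ be the mean of a token, and let $a_i\ge\rho/2$ be the probability that its coordinate $i$ is nonzero. Under $U_n$ we have $\Delta=0$ and $a_i=\rho$. For a general $P$, put $x_i=nP_i-1$. A subset filter then has $\Delta_i=x_i/(2n)$ and $a_i=(2+x_i)/(2n)$.

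A sign filter is \emph{good} for $P$ if $\Delta^2\ge\eps^2\sqrt D/(8n)$. A subset filter is \emph{good} for $P$ if
\[
\sum_{i\in S}|x_i|\ge\frac{\eps D}2,\qquad\sum_{i\in S}x_i^2\le32\eps^2D^{3/2},\qquad\sum_{i\in S}a_i\le\frac{32D}n .
\]

\begin{lemma}\label{lem:filter}
If $P$ is $\eps$-far from uniform, then for at least one of the two kinds, a random filter is good with probability at least $1/16$.
\end{lemma}

\begin{proof}
Let $\chi=\frac1n\sum_ix_i^2$. Suppose first that $\chi\ge\eps^2\sqrt D$. A sign filter has $\Delta=\sum_i\xi_ix_i/(2n)$, so $\EE\Delta^2=\chi/(4n)$ and $\EE\Delta^4\le3(\EE\Delta^2)^2$. By the Paley--Zygmund inequality, it is good with probability at least $1/12$.

Otherwise, $\sum_{i\in S}|x_i|$ has mean at least $\eps D$ and variance at most $D\chi\le(\eps D)^2$. By the Paley--Zygmund inequality, the first condition on $S$ holds with probability at least $1/8$. By Markov's inequality, each of the other two fails with probability at most $1/32$.
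\end{proof}

A \emph{trial} for a filter is a protocol that accepts $U_n$ with probability at least $0.999$, and rejects $P$ with probability at least $0.999$ if the filter is good for $P$. It is enough to construct trials. Indeed, draw $100$ filters of each kind, run a trial for each, and reject if any trial rejects. By Lemma~\ref{lem:filter} this is a tester, whether or not the trials share samples.

\subsection{Arbitrary Trees}\label{sec:treeupper}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(2)]
Let $w=\log(nN)$. Choose $r$ to maximize $rE_r$, so that $rE_r\gtrsim nK(\cT)/w$. Put $E=E_r$ and $D=\lceil r/(C_1w)\rceil$, where $C_1$ is a large constant. Then
\begin{equation}\label{eq:enough}
\sqrt{ED}\ge\frac{Lwn}{\eps^2},
\end{equation}
where the constant $L$ can be made as large as we wish by increasing $C$.

For a sign filter, the tree adds up all $N$ tokens, and rejects if the sum exceeds a large constant times $\sqrt N$ in absolute value. Since $N\ge\sqrt E$, a good filter has $N\Delta^2\gtrsim L$. So this is a trial, by Chebyshev's inequality. It uses $O(w)$ bits per node.

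For a subset filter, we use the graph $G_r$ described after Definition~\ref{def:cap}, where each $A_v$ is a uniformly random subset of $A_a\cup A_b$ of size $F_r(v)$. Writing $T_y$ for the token of leaf $y$, the tree computes
\[
Z=\sum_{\{y,z\}\in G_r}\ip{T_y}{T_z}.
\]

\emph{Simulation.}
Node $v$ sends its partial sum of $Z$, and the multiset of nonzero tokens in $A_v$. The number of zero tokens is then known too. This is enough for the parent to update the sum, and to draw its own multiset with the correct joint distribution.

If $b_v\ge r$, the multiset is sent as $2D$ counts, using $O(b_v/C_1+w)$ bits. If $b_v<r$, it is sent as a list of at most $8b_v/(C_1w)$ tokens, using $O(b_v/C_1)$ bits. A longer list is replaced by an instruction to reject. Under $U_n$, the length of the list is binomial with mean at most $\capa_r(v)D/n\le4b_v/(C_1w)$. Since $b_v\ge Cw^2$, Chernoff's bound and a union bound show that no list is too long, except with probability $10^{-4}$. For large $C_1$ and $C$, all $200$ trials fit within the widths.

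\emph{Degrees.}
Let $F=\max_vF_r(v)$. Each $A_v$ is a clique, so $F\le2\sqrt E$. Fix a leaf $y=v_0$ with ancestors $v_1,v_2,\dots$. Let $f_i=F_r(v_i)$, and let $f_i'$ be the flow of the sibling of $v_i$. Then
\[
\Pr[y\in A_{v_j}]=\prod_{i<j}\frac{f_{i+1}}{f_i+f_i'}=f_j\prod_{i<j}\frac{f_i}{f_i+f_i'}\le N\exp\Big(-\frac1{2F}\sum_{i<j}f_i'\Big).
\]
The degree of $y$ is the sum of $f_i'$ over the indices $i$ with $y\in A_{v_i}$. It therefore exceeds $(t+1)F$ with probability at most $Ne^{-t/2}$. Thus all degrees are $O(w\sqrt E)$, except with probability $10^{-4}$. Fix such a graph.

\emph{Correctness.}
As in~\cite{DGPP16,Mei21}, only equal or adjacent edges contribute to the variance. With $a=(a_i)_{i\in S}$, we get $\EE Z=E|\Delta|^2$ and
\[
\Var Z\le E|a|^2+\sum_y\deg(y)^2\sum_ia_i\Delta_i^2\lesssim E|a|^2+wE^{3/2}|a||\Delta|^2 .
\]
Under $U_n$, the mean is zero and the standard deviation is $\sqrt{ED}/n$. We reject if $Z$ exceeds a large constant times this value.

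A good filter has $|\Delta|^2\gtrsim D\eps^2/n^2$ and $|a|\le\sqrt D/n+|\Delta|$. By~\eqref{eq:enough},
\[
\EE Z\gtrsim L\frac{\sqrt{ED}}n\qquad\text{and}\qquad\frac{|a|}{\sqrt E\,|\Delta|^2}\lesssim\frac1{Lw}.
\]
The second bound gives $\Var Z\lesssim(\EE Z)^2/L$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Simultaneous Model with Memory Constraints}\label{sec:simupper}

To avoid losing logarithmic factors, the players report majorities in place of counts. We use the convention $\sign0=0$.

\begin{lemma}\label{lem:maj}
Let $R$ be a random subset of a finite set, with $\Pr[i\in R]=\pi_i$ and $\Pr[i,j\in R]\le4\pi_i\pi_j$ for $i\ne j$. Given $R$, let $(Y_i)_{i\in R}$ be independent signs with fixed means $\beta_i\ge0$. Put $A=\sum_i\pi_i\beta_i$ and $B=\sum_i\pi_i$. Then
\[
\EE\sign\Big(\sum_{i\in R}Y_i\Big)\gtrsim\min\Big\{1,\frac A{\sqrt{1+B}}\Big\}.
\]
\end{lemma}

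\begin{proof}
Generate $Y_i$ by forcing it to be $+1$ with probability $\beta_i$, and tossing a fair coin otherwise. Let $G$ be the number of forced signs, and let $\Sigma$ be the sum of the others. Given $G$ and $|R|$, the expected sign is $\Pr[-G<\Sigma\le G]$. By the usual estimate for central binomial probabilities, this is $\Omega(G/(G+\sqrt{|R|}))$ when $G\ge1$.

We have $\EE G=A$, $\EE G^2\le A+4A^2$ and $\EE[G|R|]\le A+4AB$. We may assume $A>0$. Jensen's inequality, under the measure with density $G/A$, gives
\[
\EE\frac G{G+\sqrt{|R|}}\ge\frac A{1+4A+\sqrt{1+4B}}.\qedhere
\]
\end{proof}

\paragraph{The sketch.}
Fix a filter and a number $q_0\le q$ of samples. Put
\[
\nu=q_0\rho,\qquad s=\max\{1,\lfloor\nu D'/8\rfloor\},\qquad t=\max\{1,\lfloor s/(256D')\rfloor\}.
\]
Note that $t\asymp\max\{1,\nu\}$. A player reads $q_0$ samples and considers the first $s$ nonzero tokens. Let $R$ be the set of coordinates that occur at least $t$ times among them. If there are fewer than $s$ nonzero tokens, let $R=\emptyset$.

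The \emph{sketch} $Y\in\{-1,0,1\}^{D'}$ is zero outside $R$. For $i\in R$, the entry $Y_i$ is the majority of the first $t$ signs seen in coordinate $i$, with ties broken by a fair coin. Given $R$, these entries are independent, and their means $\beta_i$ do not depend on $R$. Put
\[
\pi_i=\Pr[i\in R],\qquad\mu=\EE Y,\qquad\sigma=\min\{1,\nu\}\sqrt{D'},\qquad\gamma=\min\Big\{1,\frac{q_0\eps^2\sqrt D}{n}\Big\}.
\]
Then $\mu_i=\pi_i\beta_i$ and $\sigma\ge\gamma$. Under $U_n$ we have $\mu=0$.

\begin{lemma}\label{lem:sketch}
Suppose that $P=U_n$ or that the filter is good for $P$. Then $\Pr[i,j\in R]\le2\pi_i\pi_j$ for $i\neq j$, and $\sum_i\pi_i^2\lesssim\sigma^2+|\mu|^2$. If the filter is good, then also $|\mu|^2\gtrsim\sigma\gamma$.
\end{lemma}

\begin{proof}
A binomial variable with mean $z$ is positive with probability at least $\min\{1,z\}/2$. If $z\ge4$, it is at least $z/4$ with probability at least $1/2$.

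Let $\bar a=\sum_ia_i$, so that $D'\rho/2\le\bar a\le32D'\rho$. The probability of finding $s$ nonzero tokens is at least $1/2$ if $s\ge2$, and is $\Omega(\nu D')$ if $s=1$. Given this event, the counts are multinomial with probabilities $a_i/\bar a\ge1/(64D')$. If $t\ge2$, it follows that $\pi_i\ge1/4$. If $t=1$, it follows that $\pi_i\gtrsim\min\{1,q_0a_i\}$. Since always $\pi_i\le q_0a_i$, in both cases
\[
\pi_i\asymp\min\{1,q_0a_i\}.
\]
Increasing functions of two different multinomial counts are negatively correlated~\cite{JP83}. This gives the bound on pairs when $s\ge2$, and when $s=1$ we have $|R|\le1$. Also, Lemma~\ref{lem:maj} gives
\[
|\beta_i|\gtrsim\min\{1,\sqrt t\,|\Delta_i|/a_i\}.
\]

A sign filter has $\sigma=1$ and $\pi_1\asymp1$. If it is good, then $|\mu|^2\gtrsim\min\{1,q_0\Delta^2\}\gtrsim\gamma$.

For a subset filter, put $\kappa=\min\{\nu,\sqrt\nu\}$, and recall that $\Delta_i/a_i=x_i/(2+x_i)$. If $x_i\le1$, then $\pi_i\asymp\min\{1,\nu\}$. If $x_i>1$, then $|\beta_i|\gtrsim1$, so $\pi_i\asymp|\mu_i|$. This proves the bound on $\sum_i\pi_i^2$. In both cases we also get $|\mu_i|\gtrsim\min\{1,\kappa|x_i|\}$. For a good filter, the Cauchy--Schwarz inequality now gives
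\[
|\mu|^2\gtrsim\sum_{i\in S}\frac{x_i^2}{\kappa^{-2}+x_i^2}\ge\frac{(\sum_{i\in S}|x_i|)^2}{D\kappa^{-2}+\sum_{i\in S}x_i^2}\gtrsim\min\{D\eps^2\kappa^2,\sqrt D\}\ge\sigma\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(2)]
We give one trial for each term of $K$. Sometimes a value in $\{-1,0,1\}$ has to be sent using one-bit messages. Two players then draw independent copies of it. The first reports whether its copy is $1$, the second reports whether its copy is $-1$, and the referee subtracts. This preserves the mean and does not increase the second moment.

\emph{Comparisons within players.}
Take $q_0=\lfloor q/2\rfloor$ and $D=\max\{1,\lfloor c\Dmem\rfloor\}$, for a small constant $c$. A player computes sketches $Y,Y'$ from the two halves of the stream, and reports $\sign\ip Y{Y'}$. The referee adds up $L$ reports.

Let $\bar\sigma=\min\{1,\sigma\}$, and let $\alpha$ be the mean of a report. Under $U_n$ we have $\alpha=0$. For a good filter, apply Lemma~\ref{lem:maj} to the products $Y_iY_i'$, which have means $\beta_i^2$ on the set $R\cap R'$. With Lemma~\ref{lem:sketch}, this gives
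\[
\alpha\gtrsim\min\Big\{1,\frac{|\mu|^2}{1+\sigma+|\mu|}\Big\}\gtrsim\min\Big\{1,\frac{|\mu|^2}{1+\sigma}\Big\}\gtrsim\bar\sigma\gamma\ge\gamma^2.
\]
In both cases, a report has second moment at most $\min\{1,\sum_i\pi_i^2\}\lesssim\bar\sigma^2+\alpha$.

The referee rejects if the sum exceeds a large constant times $\bar\sigma\sqrt L$. For a good filter the sum has mean $\Omega(\gamma\sqrt L\cdot\bar\sigma\sqrt L)$, and its variance is $O(1/(L\gamma^2))$ times its squared mean. So we have a trial once $L\gamma^2$ exceeds a large constant.

\emph{Comparisons between players.}
Take $q_0=q$ and $D=\max\{1,\lfloor c\Dmsg\rfloor\}$. The players send their sketches. The referee forms two sums of $L$ sketches each, and computes their inner product $Z$. With $\Gamma=\EE YY^{\mathsf T}$,
\[
\EE Z=L^2|\mu|^2,\qquad\Var Z\le L^2\|\Gamma\|_F^2+2L^3\|\Gamma\|_F|\mu|^2 .
\]
We have $\Gamma_{ii}=\pi_i$ and, by Lemma~\ref{lem:sketch}, $|\Gamma_{ij}|\le2|\mu_i\mu_j|$ for $i\ne j$. So $\|\Gamma\|_F\lesssim\sigma+|\mu|+|\mu|^2$.

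Under $U_n$, the mean is zero and the standard deviation is $O(L\sigma)$. The referee rejects if $Z$ exceeds a large constant times $L\sigma$. For a good filter, $|\mu|^2\gtrsim\sigma\gamma\ge\gamma^2$, and so $\|\Gamma\|_F\lesssim|\mu|^2/\gamma$. If $L\gamma\ge1$, it follows that $\EE Z\gtrsim L\gamma\cdot L\sigma$ and $\Var Z\lesssim(\EE Z)^2/(L\gamma)$. So we have a trial once $L\gamma$ exceeds a large constant.

\emph{Memory and communication.}
To compute a sketch, a player stores counters of $O(\log q)$ bits and a multiset of at most $s$ tokens. If $D'=1$ or $s=1$, this takes $O(\log(nq))$ bits. Otherwise $s\le\lambda D$, and the multiset takes
\[
\log\binom{2D+s}s\lesssim\frac{D\log(2+\lambda+1/\lambda)}{1+1/\lambda}\le cm
\]
bits. A finished sketch takes no more space than this.

In the second trial, a sketch with $D'=1$ is sent by a pair of players, as explained above. Suppose $D'\ge2$. If $s=1$, the sketch has at most $2D+1\le2^\ell$ possible values. If $s\ge2$, it can be described by
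\[
\min\Big\{D\log3,\ \log\binom{2D+s}s\Big\}\lesssim\frac{D\log(2+1/\lambda)}{1+1/\lambda}\le c\ell
\]
bits. For small $c$ and large $C$, both constraints are met.

\emph{Choosing the trial.}
Let $k_0$ be a large constant, and suppose first that $k\ge k_0$. Divide the players among the $200$ filters, so that $L\asymp k$. If the first term of $K$ is at least $K/2$, then $q\ge2$, and the first trial has $L\gamma^2\gtrsim\min\{k_0,C\}$. Otherwise the second trial has $L\gamma\gtrsim\min\{k_0,\sqrt C\}$.

If $k<k_0$, then $q^2\Dmem\ge Cn^2/(2k_0^2\eps^4)$. One player cuts the stream into $k_0$ parts and, with $O(1)$ extra bits, simulates $k_0$ players and the referee running the first trial. We keep the same $D$ and take $q_0=\lfloor q/(2k_0)\rfloor$. For large $C$ we have $q_0\ge1$ and $\gamma=1$. The player sends the answer.
\end{proof}

\subsection{Discussion}

The number $n/\eps^4$ appeared in~\cite{Mei21} as a sufficient number of edges for one kind of tester. Theorem~\ref{thm:structural} shows that, with comparisons measured by Fisher information, it is necessary for every tester on a tree. The gains over the graphs of~\cite{Mei21} come from filtering, which makes a sample cheaper to store and to send.

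Three questions remain open here. First, Theorem~\ref{thm:tree} has a polylogarithmic gap, and its upper bound excludes very narrow nodes. Theorem~\ref{thm:sim} indicates what an exact answer must account for: when $q$ is much larger than $n$, a bottleneck that is crossed once is worth a factor $\log(q/n)$ more than one that is crossed after every sample. Second, for private coins we have given a lower bound but no characterization. Third, Lemma~\ref{lem:merge} relies on the independence of the two messages at a merge, so it does not cover networks in which a node reports to several others.

\end{document}
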